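\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\skel}{\mathit{skel}}
\newcommand{\Cone}{\mathit{Cone}}
\newcommand{\com}{\mathit{com}}

\title{A Counting Threshold for Top-Dimensional Holes in Deontic Simplicial Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Holes in Deontic Simplicial Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the deontic simplicial logic of Cignarale and Rincon Galeana, a missing joint commitment can appear as a hole in a simplicial complex. We ask when the formulas valid in a finite model force such a hole. Stratified formulas never do, so we drop stratification. Call a $d$-dimensional complex, $d\ge1$, \emph{sparse} if every non-empty set of $d$-faces has more $(d-1)$-faces than members. For a finite model whose vertices are distinguished by formulas, we prove that all logically equivalent finite models have non-zero $d$-th homology exactly when the model is not sparse. If a finite model is sparse and homotopy Cohen--Macaulay, its finite equivalents realize every finite homotopy type of dimension at most $d$. Thus the $k$-skeleton of the $n$-simplex, $1\le k\le n$, has a finite contractible equivalent exactly when $n<2k$. With three agents, it is undecidable whether a given finite model has a finite contractible equivalent.
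\end{abstract}

\textbf{Keywords:} Deontic logic, Simplicial complexes, Joint commitments, Finite models, Homology

\section{Introduction}
\label{sec:intro}

Cignarale and Rincon Galeana \cite{CR} read the faces of a chromatic simplicial complex as joint commitments. They introduce a static logic \textbf{DSL} and a dynamic logic \textbf{DDSL} for these models. One of their motivations is that the absence of a joint commitment is a feature of the geometry which formulas can also describe. For instance, three agents who agree only in pairs form a hollow triangle.

A formula can say that a face is missing. It is less clear whether it can guarantee a hole, since two models may satisfy the same formulas and have different topology. The question concerns finite models, because unravelling turns a connected model into an equivalent contractible one, usually infinite. We show that the languages of \cite{CR} force no holes, and we determine how far removing their stratification improves on this in the top dimension.

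\textbf{Survey of the literature:}
Bisimulation of simplicial models and its relation to covering spaces are studied in \cite{DGLR}. Unstratified distributed knowledge on impure complexes is axiomatized in \cite{GKLR}. Otto \cite{Otto} constructs finite bisimilar covers whose small parts are acyclic as hypergraphs. That is a local property, whereas we prescribe the homotopy type of the whole cover.

The maps that we use are open simplicial maps. By results of Whyburn \cite{Whyburn} and Smale \cite{Smale}, an open surjection between finite connected complexes is surjective on first rational homology, and its image on fundamental groups has finite index. This explains the hollow triangle. Our results show that higher dimensions obey a different rule, which is the strict Hall condition studied by Lov\'asz \cite{Lovasz}. Zeeman's dunce hat \cite{Zeeman} is the classical contractible complex without free faces. Our covers meet a stronger requirement: every face must extend in all the ways prescribed by a given complex. We select faces by the sum of their vertices, an idea found in the sum complexes of \cite{LMR}, and we use a contractible version of Kalai's higher-dimensional spanning trees \cite{Kalai}. We know of no earlier characterization of when top homology survives in all finite equivalent models.

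\textbf{Main contributions:}
Let $\mathcal C$ be a finite model of dimension $d\ge1$. Equivalence refers to the unstratified dynamic language, and $\mathcal C$ is \emph{separated} if formulas distinguish its vertices. Theorem~\ref{thm:main} consists of a lower bound and two constructions.
\begin{itemize}
\item If $\mathcal C$ is separated and not sparse, every finite equivalent model has non-zero $d$-th homology.
\item If $\mathcal C$ is sparse, some finite equivalent model is homotopy equivalent to a complex of dimension less than $d$.
\item If $\mathcal C$ is sparse and homotopy Cohen--Macaulay, its finite equivalents realize every finite homotopy type of dimension at most $d$.
\end{itemize}
We also characterize the existence of a finite contractible equivalent for separated, connected, pure two-dimensional models with connected vertex links (Theorem~\ref{thm:two}). This yields undecidability for three agents (Theorem~\ref{thm:undec}).

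\textbf{Motivating example:}
Some friends are planning a trip.
\begin{itemize}
\item \textit{Version 1:} There are three friends and a taxi with two seats. Any two can jointly commit to taking it, but all three cannot.
\item \textit{Version 2:} There are four friends and three seats.
\item \textit{Version 3:} There are five friends and three seats.
\item \textit{Version 4:} Three friends choose, respectively, one of two dates, one of three destinations and one of $h$ hotels. They can jointly commit to any combination.
\end{itemize}
For $h\ge2$, all four natural models have holes. In Versions 1 and 3, so does every finite model validating the same formulas. Version 2 cannot be distinguished from a finite contractible model. Version 4 has a finite contractible equivalent exactly when $h\le5$.

\textbf{Overview:}
Section~\ref{sec:logic} reduces the logical question to one about covers. Section~\ref{sec:lower} proves the lower bound, and Sections~\ref{sec:sparse} and~\ref{sec:contr} give the constructions. Section~\ref{sec:models} draws the logical consequences and formalizes the example. Section~\ref{sec:concl} concludes.

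\section{Deontic Logic and Covers of Simplicial Complexes}
\label{sec:logic}

Fix a set $\agents$ of $n+1$ agents, each with its own countably infinite set $P_a$ of atoms. A \emph{complex} is a non-empty family of non-empty finite sets, called faces, closed under non-empty subsets. A \emph{model} $\mathcal C=(C,\chi,l)$ is a complex with a coloring $\chi$ of its vertices by agents, injective on faces, and a valuation $l(v)\subseteq P_{\chi(v)}$. For $G\subseteq\chi(X)$, let $X_G$ be the $G$-colored part of the face $X$.

\begin{definition}[Language and semantics]
The language $\mathcal L$ is given by
\[
\varphi::=\top\mid p_a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\D_G\varphi\mid[\alpha_G]\varphi
\qquad(\varnothing\ne G\subseteq\agents).
\]
A formula is \emph{$G$-stratified} if it mentions only agents of $G$, and the argument of every $\D_H$ or $[\alpha_H]$ in it is $H$-stratified. It is \emph{stratified} if it is $\agents$-stratified, and \emph{static} if it contains no $[\alpha_G]$.

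Here $\alpha_G$ is a $G$-colored face of an update model $\mathcal U$. This is a finite colored complex whose $a$-vertices carry $\{a\}$-stratified formulas, and $\com(\alpha)$ is the conjunction of those on the face $\alpha$. The faces of $\mathcal C\otimes\mathcal U$ are the pairs $(X,\alpha)$ with $\chi(X)=\chi(\alpha)$ and $\mathcal C,X\models\com(\alpha)$. Vertices are paired by color and keep their valuation from $\mathcal C$.

An atom holds at $X$ if it belongs to $l(v)$ for some $v\in X$. Boolean connectives are classical, and:
\begin{itemize}
\item $\mathcal C,X\models\D_G\varphi$ iff $G\subseteq\chi(X)$ and $\mathcal C,Y\models\varphi$ for every face $Y\supseteq X_G$;
\item $\mathcal C,X\models[\alpha_G]\varphi$ iff $G\subseteq\chi(X)$ and $\mathcal C,X_G\models\com(\alpha_G)$ together imply $\mathcal C\otimes\mathcal U,(X_G,\alpha_G)\models\varphi$.
\end{itemize}
\end{definition}

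These are the clauses of \cite{CR}, where only stratified formulas are allowed. The formula $E_G:=\D_G\top$ says that $G$ is present. A formula is \emph{valid in} $\mathcal C$ if it holds at every face. Two models are \emph{equivalent} if the same formulas of $\mathcal L$ are valid in them.

We first record why stratification has to be dropped. This is a direct consequence of the argument for Group Invariance in \cite{CR}.

\begin{proposition}
Every finite connected model validates the same stratified formulas as some finite contractible model.
\end{proposition}
\begin{proof}
By induction, a $G$-stratified formula is equivalent to a Boolean combination of formulas $p_a$ and $E_{\{a\}}$ with $a\in G$. Indeed, if $\psi$ is such a combination for $H$, then $\D_H\psi$ is equivalent to $E_H\wedge\psi$, and $[\alpha_H]\psi$ to $(E_H\wedge\com(\alpha_H))\to\psi$.

List all faces, with repetitions, so that consecutive ones intersect. Take disjoint copies of these simplices and glue each to the next at one common vertex. The result is contractible, and its faces realize the same colors and valuations. \qed
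\end{proof}

\begin{definition}[Cover]
A \emph{complex over} $C$ is a complex $K$ with a simplicial map $f:K\to C$ that is injective on faces. We say that $X$ \emph{lies over} $f(X)$. The map is \emph{open} if, whenever $X\in K$ and $f(X)\subseteq\tau\in C$, some face $Y\supseteq X$ of $K$ lies over $\tau$. If $f$ is open and onto, $K$ is a \emph{cover} of $C$.
\end{definition}

The face $Y$ need not be unique, so a cover need not be a covering space. It suffices to check openness when $\tau$ has one more vertex than $f(X)$. An open map to a connected complex is onto. A cover of a model becomes a model by pulling back colors and valuations.

\begin{lemma}[Invariance]
\label{lem:inv}
A cover $\mathcal K$ of a model $\mathcal C$ is equivalent to $\mathcal C$.
\end{lemma}
\begin{proof}
We show $\mathcal K,X\models\varphi$ iff $\mathcal C,f(X)\models\varphi$ by induction on $\varphi$, for all covers at once. For $\D_G$, the map $f$ sends the faces containing $X_G$ onto those containing $f(X)_G$. For $[\alpha_G]$, commitment formulas depend only on colors and valuations, so $(x,\alpha)\mapsto(f(x),\alpha)$ makes $\mathcal K\otimes\mathcal U$ a cover of $\mathcal C\otimes\mathcal U$. The other cases are immediate. \qed
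\end{proof}

A model is \emph{separated} if, for all vertices $v\ne w$, some static formula holds at $\{v\}$ and fails at $\{w\}$. This is the case when distinct vertices of the same agent have distinct valuations. The usual characteristic formula then gives a converse.

\begin{lemma}[Characteristic formula]
\label{lem:char}
For every finite separated model $\mathcal C$ there is a static formula $\theta_{\mathcal C}$, valid in $\mathcal C$, such that every model $\mathcal K$ validating it has an open map to $C$. This map is onto if $C$ is connected or if $\mathcal K$ is equivalent to $\mathcal C$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a finite set of static formulas that separates the vertices and contains every $E_{\{a\}}$. For an $a$-vertex $v$, let $\psi_v$ be the conjunction of the members of $\Phi$ true at $\{v\}$ and the negations of the others. In any model, $\nu_v:=E_{\{a\}}\wedge\neg\D_{\{a\}}\neg\psi_v$ holds at $X$ iff $X$ has an $a$-vertex $x$ such that $\psi_v$ holds at $\{x\}$. Put $\nu_\sigma:=\bigwedge_{v\in\sigma}\nu_v$ for $\sigma\in C$, and
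\[
\theta_{\mathcal C}:=\bigwedge_{G}\Big(E_G\to\bigvee_{\chi(\sigma)=G}\nu_\sigma\Big)\wedge
\bigwedge_{\sigma\subseteq\tau}\big(\nu_\sigma\to\neg\D_{\chi(\sigma)}\neg\nu_\tau\big).
\]
This is valid in $\mathcal C$. If it is valid in $\mathcal K$, each vertex $x$ satisfies exactly one $\nu_v$, and we set $f(x)=v$. The first conjunct makes $f$ simplicial and color-preserving, and the second makes it open. If $\mathcal K$ is equivalent to $\mathcal C$, no $\neg\nu_\sigma$ is valid in $\mathcal K$, so $f$ is onto. \qed
\end{proof}

We use the following notation. The closed simplex on $X$ is $\overline X$ and its boundary is $\partial X$. Joins are written $*$, with $\partial X*T=T$ when $X$ is a vertex. We put $\Link(\varnothing,C)=C$. A complex is \emph{pure} if all its maximal faces have the same dimension, which may be less than $n$. We often use that attaching a contractible complex along a contractible subcomplex gives a space that deformation retracts to the original one.

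\section{A Lower Bound on Homology}
\label{sec:lower}

In Sections~\ref{sec:lower}--\ref{sec:contr}, $C$ is a finite complex of dimension $d$, with $d\ge1$ unless stated otherwise. Faces of dimension $d$ and $d-1$, in $C$ or in a complex over $C$, are called \emph{chambers} and \emph{ridges}.

\begin{definition}[Sparse complex]
For a set $S$ of chambers of $C$, let $R(S)$ be the set of their ridges. The \emph{excess} of $C$ is
\[
e(C):=\max_{S\ne\varnothing}\big(|S|-|R(S)|+1\big).
\]
The complex is \emph{sparse} if $e(C)\le0$.
\end{definition}

A graph is sparse exactly when it is a forest. In contrast, every triangulated manifold of dimension $d\ge2$ is sparse, since $(d+1)|S|\le2|R(S)|$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Every finite cover $K$ of $C$ has $\dim H_d(K;\mathbb F)\ge e(C)$, for every field $\mathbb F$.
\end{theorem}
\begin{proof}
Assume $e(C)\ge1$ and let $S$ attain the maximum. Any $R\subseteq R(S)$ is incident with at least $|R|$ chambers of $S$. Otherwise, deleting those chambers would leave a set $S'$ with $|S'|-|R(S')|>|S|-|R(S)|\ge0$. Such a set is non-empty and contradicts maximality. By Hall's theorem there is an injection $r\mapsto t(r)$ from $R(S)$ to $S$ with $r\subset t(r)$.

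By openness, every ridge over $r$ lies in a chamber over $t(r)$, and each such chamber has just one ridge over $r$. So there are at least as many chambers over $t(r)$ as ridges over $r$. Each of the $e(C)-1$ unmatched members of $S$ also has a chamber over it. Hence the chambers over $S$ outnumber the ridges over $R(S)$ by at least $e(C)-1$.

The boundary map between the vector spaces spanned by these two sets is not onto, since a single ridge is not a reduced cycle. Its kernel therefore has dimension at least $e(C)$. As $\dim K=d$, this kernel is a subspace of $H_d(K;\mathbb F)$. \qed
\end{proof}

\section{Covers of Sparse Complexes}
\label{sec:sparse}

We now show that this count is the only obstruction to removing top homology. Adding a chamber together with one new ridge preserves the homotopy type. It supplies extensions for $d$ old ridges, but the new ridge needs extensions of its own. Sparsity lets us keep the outstanding demands bounded. These last demands are met by stars of faces of codimension two. Such stars create no $d$-cycles here, because in a star the cycle condition at one ridge through the center follows from the conditions at the others.

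We first do the bookkeeping with abstract \emph{tokens}, each having a ridge of $C$ as its \emph{type}. Some tokens are \emph{initial}. A \emph{step} consists of a chamber $t$ and one token of type $r$ for each ridge $r\subset t$. Exactly one of these tokens is new, and the others are initial or were introduced in earlier steps. A token of type $r$ is \emph{served} if, for each chamber $t\supset r$, it occurs in a step with chamber $t$.

\begin{lemma}[Scheduling]
\label{lem:sched}
Let $C$ be sparse with $m$ chambers, and take a finite non-empty set of initial tokens of each type. There is a finite sequence of steps after which all initial tokens are served and at most $m^2$ tokens of each type are unserved.
\end{lemma}
\begin{proof}
Sparsity gives $m|R(S)|\ge(m+1)|S|$ for all $S$. Apply Hall's theorem to $m+1$ copies of each chamber and $m$ copies of each ridge. We obtain integers $w(t,r)\ge0$, for $r\subset t$, with
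\begin{equation}
\label{eq:w}
\sum_{r\subset t}w(t,r)=m+1\quad\text{for all }t,\qquad
\sum_{t\supset r}w(t,r)\le m\quad\text{for all }r.
\end{equation}
For $r\subset t$, let $Q(r,t)$ be the queue of tokens of type $r$ that have not yet occurred with $t$. A \emph{round} performs, for each pair $r\subset t$, exactly $w(t,r)$ steps with chamber $t$ and a new token of type $r$. For each other ridge $r'\subset t$, such a step consults $Q(r',t)$ and uses its oldest token. If that queue is empty, it uses an initial token.

In one round, $Q(r,t)$ receives at most $m-w(t,r)$ tokens and is consulted $m+1-w(t,r)\ge1$ times. If it is never found empty, its length decreases. Otherwise its final length is at most $m$. After as many rounds as there are initial tokens, every queue has length at most $m$ and contains no initial token. There are at most $m$ queues for each type. \qed
\end{proof}

The bound $m^2$ does not depend on the number of initial tokens. This will let us reserve the stars in advance. Next we need a complex in which any step can be carried out geometrically.

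\begin{definition}[Blow-up]
A \emph{blow-up} of $C$ replaces each vertex by a finite non-empty set of copies, its \emph{fiber}. Its faces are all sets that project bijectively onto a face of $C$. We write $C[M]$ when all fibers have size $M$. A \emph{section} is a choice of one vertex in each fiber, and it spans a copy of $C$.
\end{definition}

\begin{lemma}[Indexed blow-up]
\label{lem:index}
For every prime $p>|C|$ there are a blow-up $B$ of $C$, an index $\iota(X)\in\mathbb F_p$ for each $X\in B$, and a group $\Gamma$ of fiber-preserving automorphisms of $B$ such that:
\begin{enumerate}
\item If $X\in B\cup\{\varnothing\}$, $u$ is a vertex of $\Link(f(X),C)$ and $j\in\mathbb F_p$, then $\iota(X\cup\{u'\})=j$ for some $u'$ over $u$.
\item For every $g:C\to\mathbb F_p$ there is a section whose face over each $\sigma$ has index $g(\sigma)$.
\item For each ridge $r$ and each $j$, the group $\Gamma$ acts simply transitively on the ridges over $r$ of index $j$.
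\end{enumerate}
\end{lemma}
\begin{proof}
Let every fiber be $\mathbb F_p^{\,C}$. A face over $\sigma$ is a family $(x_v)_{v\in\sigma}$, and we give it index $\sum_{v\in\sigma}x_v(\sigma)$. Different faces of $C$ use different coordinates, which gives (1) and (2).

The sections form a vector space acting on $B$ by translation. Let $\Gamma^+$ be the subspace of sections whose ridges all have index $0$. Restriction to a ridge $r$ maps $\Gamma^+$ to the space of faces over $r$ of index $0$, which has dimension $d|C|-1$. This map is onto: every other ridge $r'$ has a vertex outside $r$, whose $r'$-coordinate can be adjusted.

The kernels of these restrictions thus have equal codimension, and there are fewer than $p$ of them. A vector space over $\mathbb F_p$ is not a union of fewer than $p$ proper subspaces. Hence we can choose a common complement $\Gamma$ of the kernels in $\Gamma^+$, one basis vector at a time. Each restriction is an isomorphism on $\Gamma$, which gives (3). \qed
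\end{proof}

\begin{theorem}[Removing the top dimension]
\label{thm:core}
Let $C$ be sparse, $d\ge2$ and $N\ge1$. For some prime $p>N$, the indexed blow-up $B$ has subcomplexes $K_0\subseteq K$ such that:
\begin{enumerate}
\item $K$ is a cover of $C$ and deformation retracts to $K_0$;
\item $\dim K_0=d-1$, and $K_0$ contains $\skel_{d-2}(B)$ and all ridges with index in $\{1,\dots,N\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Stars.}
For each ridge $r$ that lies in a chamber, write $r=\sigma\cup\{v\}$ with $|\sigma|=d-1$. Let $L$ be the component of $v$ in the graph $\Link(\sigma,C)$, and put $\Pi_r:=\overline\sigma*L\subseteq C$. Call a ridge of $\Pi_r$ \emph{inner} if it contains $\sigma$, and \emph{outer} otherwise. The inner ridge $r$ is the \emph{root}. Every chamber of $C$ containing an inner ridge belongs to $\Pi_r$.

\textbf{Tokens.}
For these ridges $r$, reserve pairwise disjoint sets $J_r$ of $m^2$ integers greater than $N$. Tokens will be named by pairs $(r,j)$, where $r$ is the type. The initial tokens are:
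\begin{itemize}
\item $(r,j)$, for every ridge $r$ and $1\le j\le N$;
\item $(r',j)$, for $j\in J_r$ and $r'$ an outer ridge of $\Pi_r$.
\end{itemize}
Apply Lemma~\ref{lem:sched}. The unserved tokens of type $r$ are not initial. Give them distinct names $(r,j)$ with $j\in J_r$, and call these $j$ \emph{active}. Name the other new tokens using distinct unreserved integers greater than $N$. Choose $p$ larger than $|C|$ and all integers used or reserved. The \emph{ridges of the token} $(r,j)$ are the ridges of $B$ over $r$ of index $j$.

\textbf{Construction.}
Let $Y_0$ consist of $\skel_{d-2}(B)$ and the ridges of the initial tokens. Process the steps in order. For a step with chamber $t$, Lemma~\ref{lem:index}(2) gives a chamber over $t$ whose ridges belong to the tokens of that step. Add all its $\Gamma$-translates, together with the ridges of the new token.

By Lemma~\ref{lem:index}(3), each ridge of each token of the step lies in exactly one of these translates. In particular, the new ridges are free faces, so the step can be undone by collapses. The final complex $Y$ therefore collapses to $Y_0$.

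For each active $j\in J_r$, take a copy of $\Pi_r$ in $B$ whose ridges all have index $j$. Call its $\Gamma$-translates \emph{patches}. Distinct patches share no ridge. Let $K$ be the union of $Y$ and all patches.

\textbf{Openness.}
Faces of dimension at most $d-2$ have all required one-vertex extensions in $Y_0$, by Lemma~\ref{lem:index}(1) with index $1$. Ridges of served tokens have them in $Y$. Every ridge of an unserved token is the root of a patch. So every remaining ridge of $K$ is an inner ridge of a patch and has its extensions there. All fibers meet $K$, so $K$ is a cover.

\textbf{Homotopy type.}
Consider a patch $\overline\sigma*L$ with root $r$, using the same letters for the copies. Its ridges in $Y$ are exactly the outer ones and the root. None of its chambers is in $Y$, since each has two inner ridges. So the patch meets $Y$ in $(\partial\sigma*L)\cup\overline r$. This complex collapses to $\partial\sigma*L$ by removing the pair $\sigma\subset r$.

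Let $\Pi$ be the disjoint union of the patches. Let $O\subseteq O^+\subseteq\Pi$ be the disjoint unions of the complexes $\partial\sigma*L$ and $(\partial\sigma*L)\cup\overline r$, respectively. Then $K=Y\cup_{O^+}\Pi$. Since $O$ maps into $Y_0$, we can also form the adjunction space $K':=Y_0\cup_O\Pi$.

The gluing theorem \cite[7.5.7]{Brown} says that compatible homotopy equivalences on the three spaces defining an adjunction along a subcomplex induce a homotopy equivalence of adjunction spaces. Apply it to $Y_0\subseteq Y$, $O\subseteq O^+$ and the identity of $\Pi$. We obtain a homotopy equivalence $K'\to K$ that is the identity on $Y_0$.

In each patch choose a vertex $z\in\sigma$ and a spanning tree $T$ of the graph $L$. For an edge $e$ of $L$ outside $T$, the outer ridge $(\sigma\setminus\{z\})\cup e$ lies in just one $d$-cell of $K'$, namely $\sigma\cup e$. Collapse all these pairs, and let $K_0$ be what remains of $Y_0$. The rest of each patch is $\overline\sigma*T$, attached along $\partial\sigma*T$. Both are contractible, so $K'$ deformation retracts to $K_0$.

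Thus the inclusion $K_0\subseteq K$ is a homotopy equivalence, and hence $K_0$ is a deformation retract of $K$. Only ridges with reserved indices were removed from $Y_0$, which gives (2). \qed
\end{proof}

\section{Contractible Covers}
\label{sec:contr}

To remove the remaining homotopy we cone off $K_0$. No single apex is available in general, so we use a compatible family of contractible complexes instead.

The complex $C$ is \emph{homotopy Cohen--Macaulay} if $\Link(\sigma,C)$ is $(d-|\sigma|-1)$-connected for every $\sigma\in C\cup\{\varnothing\}$, where $(-1)$-connected means non-empty. We use the following standard facts \cite{Bjorner}. Such a complex is pure, its links are homotopy Cohen--Macaulay, and any two chambers are joined by a \emph{gallery}, that is, a sequence of chambers in which consecutive ones share a ridge. Pure shellable complexes are homotopy Cohen--Macaulay. They include skeleta of simplices and joins of finite sets of points.

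\begin{definition}[Spanning tree]
A \emph{spanning tree} of a pure complex is a contractible subcomplex containing all non-maximal faces. In dimension $0$ it is a single vertex.
\end{definition}

For a blow-up $\Omega$ of $C$, let $\Omega_\sigma$ be its part over $\Link(\sigma,C)$. For disjoint blow-ups, $\Omega+\Omega'$ is the blow-up obtained by uniting their fibers.

\begin{lemma}[Coning]
\label{lem:cone}
Let $C$ be pure and $\Omega$ a blow-up of $C$. Let $Z$ be a finite complex over $C$, disjoint from $\Omega$, with $\dim Z<d$. Suppose $\skel_{d-1}(\Omega)\subseteq T_\varnothing\subseteq\Omega$, and let $T_X$ be a spanning tree of $\Omega_{f(X)}$ for each $X\in Z$. Then
\[
\Cone(Z):=T_\varnothing\cup\bigcup_{X\in Z}\overline X*T_X
\]
is a complex over $C$ that deformation retracts to $T_\varnothing$. If $Z=\skel_{d-1}(\Omega')$, then it contains $\skel_{d-1}(\Omega+\Omega')$.
\end{lemma}
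\begin{proof}
If $X'\subsetneq X$, possibly $X'=\varnothing$, then every face of $\Omega_{f(X)}$ is a non-maximal face of $\Omega_{f(X')}$. Hence $T_X\subseteq T_{X'}$. Add the joins in order of increasing $|X|$. Then $\overline X*T_X$ is attached along $\partial X*T_X$, and both are contractible.

For the last claim, let $X\cup Y$ be a face with at most $d$ vertices, with $X$ its part in $\Omega'$ and $Y$ its part in $\Omega$. Then $Y$ is empty or non-maximal in $\Omega_{f(X)}$, so $X\cup Y\in\Cone(Z)$. \qed
\end{proof}

\begin{lemma}[Existence of spanning trees]
\label{lem:trees}
Let $C$ be homotopy Cohen--Macaulay of dimension $d\ge0$. For all sufficiently large $M$, every chamber of $C[M]$ lies in a spanning tree of $C[M]$.
\end{lemma}
\begin{proof}
We use induction on $d$. The cases $d=0$ and $d=1$ are clear. Let $d\ge2$, and choose $M_0$ such that the claim holds, for all $M\ge M_0$, for the links of all non-empty non-maximal faces.

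It suffices to find one spanning tree of $C[M_1]$ for some $M_1\ge M_0$. Indeed, for $M>M_1$, apply Lemma~\ref{lem:cone} with this tree as $T_\varnothing$ and with $\Omega'=C[M-M_1]$. The result is a spanning tree of $C[M]$. For a ridge $X$ of $\Omega'$, the tree $T_X$ is a vertex of our choice, so we can include a chamber over any given chamber $t$. Permutations of the fibers act transitively on the chambers over $t$.

\medskip
\textbf{Case $d=2$.}
Any two walks in $C$ with the same distinct endpoints are related by moves $xz\leftrightarrow xyz$, where $\{x,y,z\}$ is a triangle. By simple connectivity they are related by these moves and backtracks $x\leftrightarrow xyx$. Backtracks are redundant in a walk of positive length. The moves $xz\to xy_1z\to xy_1xz$, or their mirror image, create one. The moves $xy_1x\to xy_1y_2x\to xy_2x$ then slide its tip through the connected graph $\Link(x,C)$.

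Start with $T=\skel_1(C)$ and fix a spanning tree of this graph. For each edge $uw$ outside the tree, transform the tree path from $u$ to $w$ into the walk $uw$. Stop just before $uw$ first appears, at a walk $uvw$ around a triangle. We follow these moves with a simple path from $u$ to $w$ in $T$, enlarging $T$ over $C$ as follows.
\begin{itemize}
\item \emph{Refreshing} an inner vertex $y$ with path neighbors $x,z$. Take a path $\pi$ from $x$ to $z$ over a walk in $\Link(f(y),C)$, of length at least two and with new inner vertices. Take a new vertex $y'$ over $f(y)$. Attach the disc $(y*\pi)\cup(y'*\pi)$ along $xyz$, and reroute through $y'$.
\item The move $xz\to xyz$. Attach a triangle with a new vertex $y$ along $xz$.
\item The move $xyz\to xz$. One of $x,z$ is an inner vertex of the path, and we refresh it. The edge $xz$ is now absent. Add it together with the triangle $xyz$.
\end{itemize}
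These operations preserve the homotopy type of $T$ and the homotopy class of the path. At the end, refresh $v$ and add the triangle $uvw$. Up to homotopy, this attaches a $2$-cell along the fundamental cycle of $uw$. After all such edges are treated, $T$ is contractible.

Embed $T$ in $C[M_1]$ for some $M_1\ge M_0$, and attach any missing vertices by pendant edges. While possible, add a missing edge together with a triangle of $C[M_1]$ whose other edges are present. This preserves contractibility.

To see that no edge remains missing, let $V$ be a maximal set of vertices that contains the original copy of $C$ and spans no missing edge. If $V$ is not everything, some $x\notin V$ has a neighbor in $V$. The link of $x$ in $C[M_1]$, restricted to $V$, is a blow-up of $\Link(f(x),C)$. It is connected and all its edges are present. Since the process has stopped, $x$ is adjacent to all its vertices. This contradicts the maximality of $V$.

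\medskip
\textbf{Case $d\ge3$.}
Every blow-up of $C$ is $(d-1)$-connected, by induction on the dimension and the number of vertices (see also \cite{BWW}). Indeed, adding a copy of $v$ attaches a cone on a blow-up of $\Link(v,C)$, which is $(d-2)$-connected.

Put $\Omega=C[M_0]$ and $T_\varnothing=\skel_{d-1}(\Omega)$. Then $T_\varnothing$ is simply connected, and its only possible non-zero reduced homology group is $\Lambda:=H_{d-1}(T_\varnothing;\mathbb Z)$. This group is free and is generated by boundaries of chambers. Fix a basis. We will attach one $d$-ball for each basis element
\[
\lambda=\partial t_1+\dots+\partial t_k,
\]
where the $t_i$ are oriented chambers of $\Omega$, with repetitions allowed.

A \emph{stacked ball} is built from a $d$-simplex by repeatedly gluing a $d$-simplex with one new vertex along a boundary ridge. Its faces of dimension at most $d-2$ all lie on its boundary. There is a stacked ball $W_0$ over $C$ with pairwise disjoint boundary ridges $X_0,\dots,X_k$ such that $f(X_i)\subset f(t_i)$ for $i\ge1$. To build it, follow a gallery through the $f(t_i)$, obtaining each simplex from the previous one by replacing a vertex other than the newest. Insert steps that replace vertices by new copies of themselves, so that all vertices are renewed between consecutive $X_i$.

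For $i\ge1$, glue to $X_i$ a simplex $F_i$ over $f(t_i)$ with a new vertex. Take two copies of the result and identify them along $\overline{X_0}$. This is a stacked ball $W^+$ with an orientation-reversing involution $\rho$ exchanging the copies. Place these balls, one for each basis element, disjointly in some $\Omega'=C[M']$.

Apply Lemma~\ref{lem:cone} to $Z=\skel_{d-1}(\Omega')$, choosing the trees so that:
\begin{itemize}
\item $T_{\rho X}=T_X$ for the faces $X$ of $W^+$ in $Z$;
\item for $\varnothing\ne X\subsetneq F_i$, the tree $T_X$ contains the face of $t_i$ over $f(t_i)\setminus f(X)$.
\end{itemize}
This is possible by the choice of $M_0$, since the $F_i$ and $\rho F_i$ are pairwise disjoint. Identify $H_{d-1}(\Cone(Z))$ with $\Lambda$, and regard $W_0$ and the $F_i$ as chains, using an orientation of $W^+$.

The vertices of $F_i$ and $t_i$ span the boundary of a cross-polytope in $\Omega+\Omega'$. All its chambers except $F_i$ and $t_i$ lie in $\Cone(Z)$. Hence $[\partial F_i]=\pm[\partial t_i]$. Moreover, $\rho$ extends by the identity on $T_\varnothing$ to $\Cone(\skel_{d-1}(W^+))$, which deformation retracts to $T_\varnothing$. Hence $[\rho c]=[c]$ for every $(d-1)$-cycle $c$ of $W^+$.

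Let $W$ be the stacked ball formed by $W_0$, $\rho W_0$ and, for each $i$, one of $F_i,\rho F_i$. Its fundamental chain is $W_0-\rho W_0$ plus, for each $i$, either $F_i$ or $-\rho F_i$. The boundary of $W_0-\rho W_0$ has class zero. We can therefore make the choices so that $[\partial W]=\lambda$.

Let $Z^-$ be $Z$ without the interior ridges of the balls $W$. Both $\Cone(Z^-)$ and $\Cone(Z)$ deformation retract to $T_\varnothing$. So the classes $[\partial W]$ form a basis of $H_{d-1}(\Cone(Z^-))$. Each $W$ meets $\Cone(Z^-)$ exactly in its boundary. The union of $\Cone(Z^-)$ and the balls is thus simply connected and acyclic, hence contractible. It contains $\skel_{d-1}(\Omega+\Omega')$, as required. \qed
\end{proof}

Coning introduces new faces, which need extensions too. We obtain these by letting the index of a face decide which tree it is joined to.

\begin{theorem}[Contractible covers]
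\label{thm:contr}
If $C$ is sparse and homotopy Cohen--Macaulay, then it has a finite contractible cover. Moreover, every finite complex of dimension at most $d$ is homotopy equivalent to a finite cover of $C$.
\end{theorem}
\begin{proof}
If $d=1$, then $C$ is a tree and we take $\widehat K=C$. Let $d\ge2$. By Lemma~\ref{lem:trees}, choose $\Omega=C[M]$ such that $\Omega_\sigma$ is the union of its spanning trees for all $\sigma\in C\cup\{\varnothing\}$ with $|\sigma|\le d$. List these trees, with repetitions, as $T_{\sigma,1},\dots,T_{\sigma,N}$.

Take $K_0\subseteq K$ from Theorem~\ref{thm:core} for this $N$, disjoint from $\Omega$. Put $T_\varnothing=T_{\varnothing,1}$. For $X\in K_0$, put $T_X=T_{f(X),\iota(X)}$ if $\iota(X)\in\{1,\dots,N\}$, and $T_X=T_{f(X),1}$ otherwise. Define
\[
\widehat K:=K\cup\Cone(K_0).
\]
The two parts meet in $K_0$. So $\widehat K$ deformation retracts to $\Cone(K_0)$, and then to the contractible complex $T_\varnothing$.

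Faces of $K$ have the required extensions in $K$. Any other face has the form $X\cup Y$, with $X\in K_0\cup\{\varnothing\}$ and $Y\in\Omega$. Let $u$ be a vertex of $\Link(f(X\cup Y),C)$, and put $\sigma=f(X)\cup\{u\}$. Then $|\sigma|\le d$ and $Y\in\Omega_\sigma$, so $Y\in T_{\sigma,j}$ for some $j\le N$. By Lemma~\ref{lem:index}(1), some $u'$ over $u$ gives $\iota(X\cup\{u'\})=j$. The face $X\cup\{u'\}$ lies in $K_0$, and so $X\cup\{u'\}\cup Y\in\widehat K$. Thus $\widehat K$ is a cover.

Finally, take any finite complex of dimension at most $d$. Its barycentric subdivision is a complex over one chamber of $C$, by sending barycenters of $i$-faces to the $i$-th vertex. To each face $X$ of the subdivision, glue a fresh copy of $\widehat K$ along a closed face over $f(X)$. This preserves the homotopy type. Every face now lies in a copy of $\widehat K$, so the result is a cover. \qed
\end{proof}

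\section{Properties of Finite Deontic Simplicial Models}
\label{sec:models}

We can now return to the logic.

\begin{theorem}
\label{thm:main}
Let $\mathcal C$ be a finite model of dimension $d\ge1$.
\begin{enumerate}
\item If $\mathcal C$ is separated and not sparse, every finite equivalent model has $d$-th Betti number at least $e(C)\ge1$. If $C$ is also connected, this holds for every finite model validating $\theta_{\mathcal C}$.
\item If $\mathcal C$ is sparse, some finite equivalent model is homotopy equivalent to a complex of dimension less than $d$.
\item If $\mathcal C$ is sparse and homotopy Cohen--Macaulay, every finite complex of dimension at most $d$ is homotopy equivalent to a finite model equivalent to $\mathcal C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:char} and Theorem~\ref{thm:lower}. Part (2) follows from Lemma~\ref{lem:inv} and Theorem~\ref{thm:core} when $d\ge2$, and for $d=1$ the complex is a forest. Part (3) follows from Lemma~\ref{lem:inv} and Theorem~\ref{thm:contr}. \qed
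\end{proof}

\begin{remark}
Suppose distinct vertices of the same agent have distinct valuations. Then each finite cover $\mathcal K$ of $\mathcal C$ results from a single update of \textbf{DDSL}. Take $K$ as the update complex, and let $\com(x)$ be a conjunction of literals identifying $f(x)$ among the vertices of its color. Then $\mathcal C\otimes\mathcal U\cong\mathcal K$. In case (3), one round of commitments can therefore remove all holes without changing the truth value of any formula.
\end{remark}

\subsection{\textit{Formalized Examples}}

Let $1\le k\le n$. The following formula says that at most $k+1$ agents are ever jointly committed, and that any committed group can be enlarged freely up to this size:
\[
\theta_k:=\bigwedge_{|G|>k+1}\neg E_G\ \wedge
\bigwedge_{\substack{\varnothing\ne G\subseteq H\\ |H|\le k+1}}\big(E_G\to\neg\D_G\neg E_H\big).
\]

\begin{corollary}[Skeleton threshold]
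\label{cor:skel}
If $n\ge2k$, every finite model validating $\theta_k$ has $k$-th Betti number at least $\binom{n+1}{k+1}-\binom{n+1}{k}+1\ge1$. If $n<2k$, the $k$-skeleton of the simplex on $\agents$, with any valuation, is equivalent to a finite contractible model.
\end{corollary}
\begin{proof}
A model validates $\theta_k$ exactly when $\chi$ makes it a cover of this skeleton. The first claim follows from Theorem~\ref{thm:lower}, by taking all chambers for $S$ in the definition of the excess. Each chamber has $k+1$ ridges, and each ridge lies in $n+1-k$ chambers. So $(k+1)|S|\le(n+1-k)|R(S)|$, and the skeleton is sparse if $n<2k$. Theorem~\ref{thm:main}(3) applies. \qed
\end{proof}

\begin{corollary}[Independent choices]
\label{cor:choice}
Let $n\ge1$. Suppose each agent $a$ has $m_a\ge1$ vertices with distinct valuations, and every choice of one vertex per agent is a face. This model is equivalent to a finite contractible model iff $\sum_{a\in\agents}1/m_a>1$.
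\end{corollary}
\begin{proof}
The model is separated and homotopy Cohen--Macaulay. A ridge omitting $a$ lies in $m_a$ chambers. Hence $|R(S)|\ge|S|\sum_a1/m_a$, with equality when $S$ contains all chambers. So the stated inequality is equivalent to sparsity, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\begin{example}[Motivating example (formalized)]
Versions 1, 2 and 3 are Corollary~\ref{cor:skel} with $(n,k)=(2,1)$, $(3,2)$ and $(4,2)$. Thus the hole of the hollow triangle is forced, while that of the hollow tetrahedron is not. Version 4 is Corollary~\ref{cor:choice}, since $1/2+1/3+1/h>1$ iff $h\le5$. For three agents with at least two options each, the cases with a finite contractible equivalent are, up to order, $(2,2,h)$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$.
\end{example}

\subsection{\textit{Two-Dimensional Models}}

In dimension two, connected vertex links suffice for an exact criterion. The necessity of the condition on the fundamental group is a case of \cite{Smale}, and we include its short proof.

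\begin{theorem}
\label{thm:two}
Let $\mathcal C$ be a finite, separated, connected, pure two-dimensional model with connected vertex links. The following are equivalent:
\begin{enumerate}
\item $\mathcal C$ is equivalent to a finite contractible model;
\item $\theta_{\mathcal C}$ is valid in a finite contractible model;
\item $C$ is sparse and $\pi_1(C)$ is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Assume (2). By Lemma~\ref{lem:char}, $C$ has a finite contractible cover $K$, so $C$ is sparse by Theorem~\ref{thm:lower}. The map $K\to C$ lifts to the universal covering space $\widetilde C$. The lift is open, because a face of $\widetilde C$ is determined by its projection and one of its vertices. It is therefore onto, so $\widetilde C$ and $\pi_1(C)$ are finite.

Assume (3). Then $\widetilde C$ is finite and homotopy Cohen--Macaulay. The weights in \eqref{eq:w} lift to $\widetilde C$ and give $(m+1)|S|\le m|R(S)|$ there. So $\widetilde C$ is sparse. Its finite contractible cover from Theorem~\ref{thm:contr} is also a cover of $C$, and Lemma~\ref{lem:inv} gives (1). \qed
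\end{proof}

Sparsity is equivalent to the solvability of \eqref{eq:w}, so it can be tested in polynomial time by bipartite matching. The other condition cannot be tested at all.

\begin{theorem}[Undecidability]
\label{thm:undec}
For any fixed set of at least three agents, it is undecidable whether a given finite model with finite valuations is equivalent to a finite contractible model. It is also undecidable whether a given static formula of $\mathcal L$ is valid in some finite contractible model.
\end{theorem}
\begin{proof}
By the Adian--Rabin theorem \cite{Rabin}, it is undecidable whether a finite presentation defines a finite group. From a presentation, compute a finite connected complex of dimension at most two, with at least one edge, having that fundamental group. Make it pure by gluing a triangle with a new vertex along each edge.

While the link of some vertex $v$ has vertices $u,w$ in different components, glue in triangles $vux$ and $vxw$ with a new vertex $x$. This preserves the homotopy type. It merges two components of the link of $v$, adds no component to any other old link, and gives $x$ a connected link. So eventually all vertex links are connected.

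Let $C$ be the barycentric subdivision. It is pure and has connected vertex links. Color it by dimension with three agents, and give each vertex its own atom. The resulting model is separated, and $\theta_{\mathcal C}$ is computable.

Each triangle of $C$ has two edges containing the barycenter of an original triangle, and each such edge lies in exactly two triangles. A non-empty set $S$ therefore has at least $|S|$ edges of this kind, and at least one other edge. So $C$ is sparse. By Theorem~\ref{thm:two}, both questions have a positive answer exactly when the group is finite. \qed
\end{proof}

\section{Conclusion and Further Work}
\label{sec:concl}

Removing stratification lets the logic of joint commitments force holes in finite models. For separated models, a top-dimensional hole is forced exactly when some non-empty set of chambers has no more ridges than members. When there is no such set and the model is homotopy Cohen--Macaulay, its theory restricts the homotopy type only through the dimension. Since the constructions are covers, these limits also apply to any extension of the language whose formulas are invariant under covers.

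Three questions remain. We have not characterized which homology below the top dimension is forced in general. We do not know how far the Cohen--Macaulay assumption can be weakened when $d\ge3$. Finally, our covers are large, and the size of the smallest contractible equivalent of a given model is open.

\end{document}
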